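\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fhat}{\hat{f}_{\mathrm{ML}}}
\newcommand{\Si}{\hat{S}_{X_i}}
\newcommand{\St}{\tilde{S}_{X_i}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}

\title{Learning Sensitivity Indices from Dependent Observational Inputs:\\
Exact Conditions and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order sensitivity index of MM--GSA is estimated from observational data through the partial dependence function of a fitted metamodel. Its existing theory gives consistency, without a rate, for independent inputs and bounded functions. We remove independence and boundedness, and give a necessary and sufficient condition on the input law under which an accurate metamodel guarantees a consistent index. For bounded functions and every input density, we then determine the minimax error, up to constants, in terms of the test sample size $n$, the metamodel error $\delta$ and the uncertainty about the input law. A residual-corrected estimator attains it. For a Gaussian copula with multiple correlation $\rho$, the optimal error is $n^{-\min(1/2,\,1-\rho)}+\delta^{3-\sqrt{1+8\rho^2}}$, apart from logarithmic factors that we determine exactly. This rate is attained without knowledge of the correlation matrix, the marginals or $\delta$.
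\end{abstract}

\section{Introduction}
\label{sec:intro}

Global Sensitivity Analysis (GSA) apportions the variability of a response among the inputs that drive it. Its best known tool is the first-order Sobol' index, the share of variance carried by the main effect of one input \citep{saltelli2008}. Standard estimators of this index run a simulator at chosen points. An observational study offers no simulator, and its inputs are seldom independent.

\citet{vannucci2026} addresses the first difficulty with MM--GSA. A learning algorithm is fitted to a training sample, and the variance of its partial dependence function is divided by the variance of its predictions. Theorem~1 of that paper states that this ratio is consistent when the inputs are independent, the response function and the metamodel are bounded, and the metamodel converges in mean square. The estimator is also applied there to dependent inputs, for which no guarantee is given. Under dependence, partial dependence evaluates the metamodel where data are scarce \citep{hooker2021}, so good predictions need not yield a good index.

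Three lines of work bear on this problem. For independent inputs, \citet{panin2021} bounds the error of metamodel-based Sobol' indices by the $L^2$ error of the metamodel. A second line constructs root-$n$ estimators of indices defined by conditional expectations \citep{williamson2021,daveiga2023,dette2026}; under dependence these are different parameters. A third studies the best use of black-box predictions in functional estimation \citep{balakrishnan2023,jin2025}. Its rates are sums of $n^{-1/2}$ and products of two nuisance errors, and they rely on boundedness conditions on the relevant weights. For the present index, the weight is unbounded as soon as Gaussian inputs are correlated with the input of interest.

In this paper we treat general input laws. Theorem~\ref{thm:cons} characterizes the laws for which convergence of the metamodel guarantees consistency. Under independence, it shows that mean square convergence alone is enough. Theorem~\ref{thm:rate}, the main result, gives the exact order of the worst-case error of the MM--GSA estimator and of the best possible estimator. The optimal error contains a term caused by the quadratic form of the index, which persists even if the input law is known and the test sample is arbitrarily large. For a metamodel with error $\delta$, this term is $\delta^2$ under independence. For a Gaussian copula with multiple correlation $\rho>0$, Theorem~\ref{thm:gauss} shows that its order is
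\[
\delta^{\gamma}\{\log(e/\delta)\}^{\gamma/4-1},\qquad \gamma=3-\sqrt{1+8\rho^2}.
\]
Hence the usual requirement $\delta=o(n^{-1/4})$ is insufficient for root-$n$ estimation at every nonzero correlation. Theorem~\ref{thm:adapt} attains the optimal rate when the correlation matrix and the marginals are unknown.

Section~\ref{sec:background} defines the index. Section~\ref{sec:obs} contains the general theory, and Section~\ref{sec:gauss} treats Gaussian copulas. Section~\ref{sec:example} evaluates the results on two input laws used by \citet{vannucci2026}, and Section~\ref{sec:conclusion} discusses their scope.

\section{Variance-Based Sensitivity Analysis with Dependent Inputs}
\label{sec:background}

Let $X=(X_i,X_{\sim i})\in\mathbb R^p$ have law $P$, and let
\[
Y=f(X)+\varepsilon,\qquad \E[\varepsilon\mid X]=0,\qquad \E[\varepsilon^2\mid X]\le\sigma^2,
\]
with $\sigma>0$ fixed. All our lower bounds use independent $\mathcal N(0,\sigma^2)$ errors. Functions are Borel and defined everywhere. For a measure $\pi$ we write $\pi h=\int h\,d\pi$, denote the $L^q(\pi)$ norm by $\|h\|_{\pi,q}$, and omit $q$ when it equals $2$.

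Let $\mu$ and $\nu$ be the laws of $X_i$ and $X_{\sim i}$, and put $Q=\mu\otimes\nu$. The partial dependence function \citep{friedman2001} of $h$ is $Th(x_i)=\int h(x_i,\bx_{\sim i})\,\nu(d\bx_{\sim i})$. The target of MM--GSA is
\begin{equation}
S_i^f=\frac{N(f)}{D(f)},\qquad N(f)=\Var_\mu(Tf),\qquad D(f)=\Var_P(f).
\end{equation}
For independent inputs this is the first-order Sobol' index of $f$. In general it is the normalized variance of the marginal average effect, and it can exceed one.

The numerator is computed under $Q$, whereas the data come from $P$. We write the Lebesgue decomposition as $Q=wP+Q^\perp$ and set $w=\infty$ on a $P$-null set that carries $Q^\perp$. Independence of $X_i$ and $X_{\sim i}$ means $w=1$.

The risk of an estimator is its expected loss, with $d(x,y)=1\wedge|x-y|$. A ratio with zero denominator is set to zero. If $0\le N\le1$ and $D\ge v$ for some $v\in(0,1]$, then
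\begin{equation}
d(\hat N/\hat D,\,N/D)\le 2v^{-2}\bigl(|\hat N-N|+|\hat D-D|\bigr),
\label{eq:ratio}
\end{equation}
as one sees by separating the cases $|\hat D-D|\le v/2$ and $|\hat D-D|>v/2$. We also use Le Cam's two-point bound with the Bretagnolle--Huber inequality \citep[Chapter~2]{tsybakov2009}. For two data laws $\mathbb P_0,\mathbb P_1$ with parameters $S_0,S_1$, every estimator $\check S$ satisfies
\begin{equation}
\max_{j=0,1}\E_j\,d(\check S,S_j)\ge\tfrac14\,d(S_0,S_1)\exp\{-\mathrm{KL}(\mathbb P_0,\mathbb P_1)\}.
\label{eq:lecam}
\end{equation}
For $n$ observations with a common input law and Gaussian errors, the divergence is $n\|f_1-f_0\|_P^2/(2\sigma^2)$.

\section{Observational Sensitivity Analysis without Independence}
\label{sec:obs}

A metamodel $\fhat$ is fitted on $n_{tr}$ training observations. An independent i.i.d.\ test sample $(\bx_j,y_j)_{j=1}^n$, with $n\ge2$, is available. We first study the plug-in estimator, which uses only the test inputs. We then correct it with the test responses.

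\subsection{First-Order Index via Metamodel Plug-In}
\label{sec:plugin}

Let $\hat F_i$ be the empirical distribution function of $x_{1,i},\dots,x_{n,i}$. For a bounded function $g$ and an integer $K\ge2$, define
\begin{equation}
\hat g_i(x_i)=\frac1n\sum_{j=1}^n g(x_i,\bx_{j,\sim i}),\qquad
x_i^{(k)}=\hat F_i^{-1}\Bigl(\frac{k-U_k}{K}\Bigr),\quad k=1,\dots,K,
\end{equation}
where the $U_k$ are independent and uniform on $(0,1)$. Let $\hat N$ be the sample variance of the $\hat g_i(x_i^{(k)})$, and let $\hat D$ be that of the $g(\bx_j)$. The estimator is $\Si=\hat N/\hat D$, with $g$ equal to $\fhat$ clipped at $\pm(n\wedge K)^{1/8}$.

This differs in two details from the estimator of \citet{vannucci2026}. The clipping is eventually inactive for uniformly bounded metamodels. The random quantile levels have no effect when $K=n$, since the grid then consists of all the order statistics. The deterministic dense grid assumed in that paper's theorem is not sufficient. For uniform inputs on $[0,1]^2$, take $f=x_1+x_2$, and let $\fhat$ equal $f$ except that it vanishes when $x_1$ is a grid point. The mean squared error is zero, the estimate is zero, and the index is $1/2$.

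We first bound the sampling error. Put $m=Tg-Qg$ and $\hat m_k=\hat g_i(x_{k,i})-n^{-1}\sum_l\hat g_i(x_{l,i})$.

\begin{lemma}
\label{lem:sampling}
There is a universal constant $C$ such that, for every $P$ and every fixed $g$ with $|g|\le1$,
\[
\E\,\frac1n\sum_{k=1}^n\{\hat m_k-m(x_{k,i})\}^2\le\frac6n,\qquad
\E|\hat N-N(g)|+\E|\hat D-D(g)|\le\frac{C}{\sqrt{n\wedge K}}.
\]
\end{lemma}

\begin{proof}
Given $\bx_k$, the terms $g(x_{k,i},\bx_{j,\sim i})-Tg(x_{k,i})$ with $j\ne k$ are independent and centered, with variance at most $1$. The term $j=k$ is at most $2$ in absolute value. Hence $\E\{\hat g_i(x_{k,i})-Tg(x_{k,i})\}^2\le5/n$. The vector $(\hat m_k-m(x_{k,i}))_k$ is the orthogonal sum of the centered vector of these errors and the constant vector with entries $Qg-n^{-1}\sum_lTg(x_{l,i})$. The latter entries have second moment at most $1/n$, which proves the first bound.

Given the test sample and a function $|\varphi|\le1$, the average $K^{-1}\sum_k\varphi(x_i^{(k)})$ has mean $n^{-1}\sum_j\varphi(x_{j,i})$ and variance at most $1/K$. Taking $\varphi=\hat g_i$ and $\varphi=\hat g_i^2$ gives $\E|\hat N-n^{-1}\sum_k\hat m_k^2|\le CK^{-1/2}$. Since $|\hat m_k|,|m|\le2$, the first bound lets us replace $\hat m_k$ by $m(x_{k,i})$ at a cost $Cn^{-1/2}$. What remains is an average of bounded i.i.d.\ terms with mean $N(g)$. Finally, $\hat D$ is the sample variance of bounded i.i.d.\ variables.
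\end{proof}

\paragraph{Consistency}
It remains to understand when convergence of the metamodel under $P$ controls its partial dependence function.

\begin{assumption}[Metamodel convergence in $L^q$]
\label{ass:lq}
For a given $q\in[2,\infty)$, we have $f\in L^q(P)$, $D(f)>0$, and $\|\fhat-f\|_{P,q}\xrightarrow{p}0$ as $n_{tr}\to\infty$.
\end{assumption}

For $q=2$, Assumption~\ref{ass:lq} is the metamodel assumption of \citet{vannucci2026}. Let $q'=q/(q-1)$ and $\bar q=2q/(q-2)\in(2,\infty]$. Define
\begin{equation}
\kappa_q=\Bigl\|\,\E[w(X)^{q'}\mid X_i]^{1/q'}\Bigr\|_{\mu,\bar q}\quad\text{if }Q\ll P,\qquad \kappa_q=\infty\quad\text{otherwise}.
\end{equation}

\begin{theorem}
\label{thm:cons}
Let $P$ be any input law. Limits are taken as $n_{tr},n,K\to\infty$ at arbitrary relative speeds.
\begin{enumerate}
\item[(a)] If $\kappa_q<\infty$, then Assumption~\ref{ass:lq} implies that $S_i^f$ is finite and $\Si\xrightarrow{p}S_i^f$.
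\item[(b)] Suppose $\kappa_q=\infty$. For every bounded $f_0$ with $D(f_0)>0$, every $n$ and every $\delta>0$, there is a bounded $f_1$ with $\|f_1-f_0\|_{P,q}\le\delta$ and the following property. Every estimator that is given $P$, the metamodel $f_0$ and the test sample has risk at least $1/5$ at $f=f_0$ or at $f=f_1$.
\item[(c)] If $f$ and $\fhat$ are bounded by a fixed constant and $Q\ll P$, then Assumption~\ref{ass:lq} with $q=2$ implies $\Si\xrightarrow{p}S_i^f$. If $Q\not\ll P$, there are two bounded responses that agree $P$-almost surely and have different indices.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that
\begin{equation}
\sup\{\|Th\|_\mu:\ h\ge0\text{ bounded},\ \|h\|_{P,q}\le1\}=\kappa_q.
\label{eq:opnorm}
\end{equation}
If $Q\not\ll P$, multiples of $\one\{w=\infty\}$ make the supremum infinite. Otherwise $Th=\E[wh\mid X_i]$. The conditional H\"older inequality, followed by H\"older's inequality with $1/\bar q+1/q=1/2$, gives $\|Th\|_\mu\le\kappa_q\|h\|_{P,q}$ for all $h\ge0$.

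For the reverse inequality, put $k_J=\E[(w\wedge J)^{q'}\mid X_i]^{1/q'}$. For a bounded $\varphi\ge0$ with $\|\varphi\|_{\mu,q}\le1$, take
\[
h=\varphi(x_i)\,\{(w\wedge J)/k_J\}^{q'-1}\,\one\{k_J\ge1/J\}.
\]
Then $\|h\|_{P,q}\le1$ and $Th\ge\varphi k_J\one\{k_J\ge1/J\}$. The supremum over $\varphi$ of the $L^2(\mu)$ norm of this lower bound is $\|k_J\one\{k_J\ge1/J\}\|_{\mu,\bar q}$, which increases to $\kappa_q$ as $J\to\infty$.

(a) Let $M=(n\wedge K)^{1/8}$. The clipped metamodel satisfies
\[
\|g-f\|_{P,q}\le\|\fhat-f\|_{P,q}+\|(|f|-M)_+\|_{P,q}\xrightarrow{p}0.
\]
Since $T$ is bounded from $L^q(P)$ to $L^2(\mu)$, we obtain $N(g)\xrightarrow{p}N(f)<\infty$ and $D(g)\xrightarrow{p}D(f)$. Apply Lemma~\ref{lem:sampling} to $g/M$, conditionally on the training sample. The expected sampling errors are at most $CM^2(n\wedge K)^{-1/2}\to0$.

(b) The law $\mu$ is not a point mass, since otherwise $Q=P$. Choose a set $I$ with $0<\mu(I)\le1/2$. A function $\varphi$ that vanishes on $I$ or on $I^c$ has $\Var_\mu\varphi\ge\mu(I)\|\varphi\|_\mu^2$, by Cauchy--Schwarz. Splitting $h$ into $h\one_I(x_i)$ and $h\one_{I^c}(x_i)$ in \eqref{eq:opnorm} therefore shows the following: for every $t>0$, $N(h)$ is unbounded over bounded $h$ with $\|h\|_{P,q}\le t$.

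Take $t\le\delta\wedge\frac12D(f_0)^{1/2}$ so small that $\exp\{-nt^2/(2\sigma^2)\}\ge4/5$. For $f_1=f_0+h$, the denominator lies between $D(f_0)/4$ and $9D(f_0)/4$, while the numerator can be made arbitrarily large. The two indices can thus be made to differ by at least $1$, and \eqref{eq:lecam} applies.

(c) Suppose $Q\ll P$ and $|f|,|\fhat|\le M_0$. Eventually $g=\fhat$, and for every $\tau>0$,
\[
\|T(f-g)\|_\mu^2\le\|f-g\|_Q^2\le\tau\|f-g\|_P^2+4M_0^2\,P(w-\tau)_+.
\]
The last term vanishes as $\tau\to\infty$, and we conclude as in (a). If $Q\not\ll P$, take $I$ as in (b), $f_0=\one_I(x_i)-\mu(I)$ and $f_1=f_0(1+\one\{w=\infty\})$. These functions agree $P$-almost surely, whereas $N(f_1)\ge N(f_0)+2Q(f_0^2\one\{w=\infty\})>N(f_0)$.
\end{proof}

\paragraph{Relationship with existing methods}
Under independence $\kappa_2=1$. Part~(a) then yields the conclusion of Theorem~1 of \citet{vannucci2026} without its boundedness and fourth-moment assumptions. If boundedness is kept, part~(c) weakens independence to $Q\ll P$, without which the index is not identified. The spread of the partial dependence function was proposed earlier as an importance measure by \citet{greenwell2018}.

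\subsection{Residual-Corrected Index}
\label{sec:corrected}

From now on we condition on the training sample and write $g=\fhat$ and $r=f-g$. The test residuals carry information about $r$ that the plug-in estimator ignores. For a bounded weight function $a\ge0$, and with $\bar g=n^{-1}\sum_kg(\bx_k)$, define
\begin{equation}
\St(a)=\frac{\frac1n\sum_{k=1}^n\bigl[\hat m_k^2+2\hat m_k\,a(\bx_k)\{y_k-g(\bx_k)\}\bigr]}
{\frac1n\sum_{k=1}^n\bigl[\{g(\bx_k)-\bar g\}^2+2\{g(\bx_k)-\bar g\}\{y_k-g(\bx_k)\}\bigr]}.
\label{eq:corrected}
\end{equation}

The attainable accuracy is described by three moduli of the input law. For $t,u\in[0,1]$, let $\cH(t)=\{h:0\le h\le1,\ \|h\|_P\le t\}$ and
\begin{equation}
\omega(t)=\sup_{h\in\cH(t)}Qh,\qquad
\Omega(t,u)=\sup_{h\in\cH(t),\,h'\in\cH(u)}Q(hh'),\qquad
\Lambda(t)=\sup_{h\in\cH(t)}\|Th\|_\mu^2.
\end{equation}
Constant functions give $\omega(t)\ge t$, $\Omega(t,u)\ge tu$ and $\Lambda(t)\ge t^2$, with equality under independence. The first modulus determines how the weight $w$ should be truncated.

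\begin{lemma}
\label{lem:dual}
For $0<t\le1$, the supremum defining $\omega(t)$ is attained, and there is a $\tau(t)\in[0,\infty)$ such that $a=w\wedge\tau(t)$ satisfies $t\|a\|_P+1-Pa=\omega(t)$.
\end{lemma}

\begin{proof}
For $a=w\wedge\tau$, the measure $Q-aP$ is nonnegative, has mass $1-Pa$, and is carried by $\{w>\tau\}$. Hence $Qh\le t\|a\|_P+1-Pa$ for all $h\in\cH(t)$. If $t^2\ge P(w>0)$, equality holds for $\tau=0$ and $h=\one\{w>0\}$. Otherwise, by continuity, there is a $\tau>0$ for which $h=a/\tau$ has norm $t$. This $h$ is proportional to $a$ and equals $1$ on $\{w>\tau\}$, so equality holds again.
\end{proof}

\paragraph{Optimality}
We fix $v\in(0,1/10]$ and use two assumptions.

\begin{assumption}[Metamodel accuracy]
\label{ass:acc}
We have $|f|\le1$, $|g|\le1$, $D(f)\ge v$ and $\|f-g\|_P\le\delta$.
\end{assumption}

Assumption~\ref{ass:acc} is a quantitative form of the hypotheses of \citet{vannucci2026}, with the bound scaled to one. It imposes no smoothness and no restriction on the learning algorithm.

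\begin{assumption}[Working input law]
\label{ass:law}
For a given law $P_0$, we have $P=\ell P_0$ with $1/2\le\ell\le2$ and $\|\ell-1\|_{P_0}\le\eta$.
\end{assumption}

Assumption~\ref{ass:law} ranges from a known law ($\eta=0$) to a law known only within a factor of two ($\eta=1$). It does not limit the strength of the dependence. A subscript $0$ marks objects built from $P_0$.

\begin{lemma}
\label{lem:weights}
Under Assumption~\ref{ass:acc}, for every $P$ and every fixed bounded $a\ge0$,
\[
\E\,d\bigl(\St(a),S_i^f\bigr)\le C\Bigl\{\frac{1+\|a\|_P}{\sqrt n}+\int|r|\,d|Q-aP|+\|Tr\|_\mu^2+\delta^2\Bigr\},
\]
where $C$ depends only on $v$ and $\sigma$.
\end{lemma}

\begin{proof}
In the numerator and denominator of \eqref{eq:corrected}, replace $\hat m_k$ by $m(x_{k,i})$ and $\bar g$ by $Pg$. Since $\E[\{Y-g(X)\}^2\mid X]\le4+\sigma^2$, Lemma~\ref{lem:sampling} and Cauchy--Schwarz bound the expected absolute changes by $C(1+\|a\|_P)/\sqrt n$. The resulting i.i.d.\ averages have standard deviations within the same bound. Their means are $N(g)+2P(amr)$ and $D(g)+2P\{(g-Pg)r\}$. On the other hand,
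\[
N(f)=N(g)+2Q(mr)+\Var_\mu(Tr),\qquad D(f)=D(g)+2P\{(g-Pg)r\}+\Var_P(r).
\]
As $|m|\le2$, the result follows from \eqref{eq:ratio}.
\end{proof}

Let $\mathcal R(\check S)$ be the supremum of the risk of $\check S$ over all triples $(f,g,P)$ satisfying Assumptions~\ref{ass:acc} and~\ref{ass:law}, and over the error laws of Section~\ref{sec:background}. An estimator may be randomized. It may use the test sample, the whole function $g$, and $P_0,\delta,\eta,v,\sigma$.

\begin{theorem}
\label{thm:rate}
Let $P_0$ be any law on $\mathbb R^p$, with moduli $\omega,\Omega,\Lambda$. Let $n^{-1/2}\le\delta\le1$ and $0\le\eta\le1$, and put
\[
\Psi=\omega(n^{-1/2})+\Omega(\delta,\eta)+\Lambda(\delta).
\]
There are constants $c,C>0$, depending only on $v$ and $\sigma$, for which the following statements hold.
\begin{enumerate}
\item[(a)] The plug-in estimator satisfies $\mathcal R(\Si)\le C\{\omega(\delta)+K^{-1/2}\}$.
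\item[(b)] With the weight $a=w_0\wedge\tau_0(n^{-1/2})$, which involves neither $\delta$ nor $\eta$, we have $\mathcal R(\St(a))\le C\Psi$.
\item[(c)] Suppose that $\mu_0$ and $\nu_0$ have no atoms and $P_0\ll Q_0$, as is the case whenever $P_0$ has a Lebesgue density. Then every estimator has $\mathcal R(\check S)\ge c\Psi$. Every estimator that ignores the test responses has $\mathcal R(\check S)\ge c\,\omega(\delta)$.
\end{enumerate}
\end{theorem}

Thus, for every input density, the minimax risk has order $\Psi$, and the plug-in estimator with $K\ge n$ has worst-case risk of order $\omega(\delta)$.

\begin{proof}
We have $\mu=\ell_1\mu_0$ and $\nu=\ell_2\nu_0$, where $\ell_1$ and $\ell_2$ are the conditional expectations of $\ell$ under $P_0$ given $X_i$ and $X_{\sim i}$. Choose versions of $\ell,\ell_1,\ell_2$ with values in $[1/2,2]$ everywhere. Each is within $\eta$ of $1$ in $L^2(P_0)$. With $\cH$ now referring to $P_0$, it follows that
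\[
|r|/2\in\cH(\delta),\qquad |\ell_1\ell_2-\ell|/4\in\cH(\eta).
\]

(a) We have $|N(f)-N(g)|\le4Q|r|\le32\,\omega(\delta)$ and $|D(f)-D(g)|\le4\delta$. Combine these bounds with Lemma~\ref{lem:sampling}, inequality~\eqref{eq:ratio} and $n^{-1/2}\le\delta\le\omega(\delta)$.

(b) The identity $Q-aP=(\ell_1\ell_2-\ell)Q_0+\ell\,(Q_0-aP_0)$ gives
\[
\int|r|\,d|Q-aP|\le8\,\Omega(\delta,\eta)+4(1-P_0a).
\]
Moreover, $\|a\|_P\le\sqrt2\|a\|_{P_0}$, $\|Tr\|_\mu^2\le8\|T_0|r|\|_{\mu_0}^2\le32\Lambda(\delta)$ and $\delta^2\le\Lambda(\delta)$. Lemmas~\ref{lem:dual} and~\ref{lem:weights} give the claim.

(c) The proof has four steps. Fix a function $s=s(x_i)$ with values $\pm1$ and $\mu_0s=0$.

\emph{Step 1: averaging over fine cells.}
Partition $\mathbb R$ into sets $I_1,\dots,I_J$ of $\mu_0$-mass $1/J$, and $\mathbb R^{p-1}$ into sets $I_1',\dots,I_J'$ of $\nu_0$-mass $1/J$. Let $V$ be a random function that is constant on each cell $I_k\times I_l'$, with independent uniform values in $(0,1)$. For a fixed bounded $H(\bx,u)$, write $H_V(\bx)=H(\bx,V(\bx))$ and $\bar H(\bx)=\int_0^1H(\bx,u)\,du$. Independence across cells gives, for every probability measure $\pi$,
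\begin{equation}
\E(\pi H_V-\pi\bar H)^2\le\|H\|_\infty^2\max_{\text{cells}}\pi(\text{cell}).
\label{eq:cells}
\end{equation}
The maximum is at most $1/J$ when $\pi$ is $P_0$ or the product of a point mass with $\nu_0$. It also tends to zero for almost every conditional law of $X$ given $X_i$, or given $X_{\sim i}$, under $P_0$. Indeed, under these laws the remaining block is absolutely continuous with respect to $\nu_0$ or $\mu_0$.

Consequently, as $J\to\infty$, we have $P_0H_V\to P_0\bar H$ in probability. By dominated convergence, the $L^2$ norms of $T_0(H_V-\bar H)$ and of the two conditional expectations of $H_V-\bar H$ also tend to zero in probability. All limits below are taken as $J\to\infty$ with $n$ fixed.

\emph{Step 2: the modulus $\omega$.}
Let $0<t\le\delta$, and take $h\in\cH(t)$ with $Q_0h=\omega(t)$. Let $\zeta=2\cdot\one\{V\le1/2\}-1$ and set
\[
P=P_0,\qquad g=f_0=(s+\zeta)/4,\qquad f_1=f_0+sh/4.
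\]
By Step~1, $16N(f_0)\to1$ and $16D(f_0)\to2$ in probability. Likewise,
\[
16N(f_1)\to\Var_{\mu_0}(s+sT_0h)\ge1+2\omega(t),\qquad
16D(f_1)\to1+\Var_{P_0}(s+sh)\in[2,\,2+3t].
\]
Since $\omega(t)\ge t$, the limiting indices differ by at least $\{2\omega(t)-3t/2\}/5\ge\omega(t)/10$. Fix $J$ and a realization of $V$ for which both denominators exceed $v$ and the indices differ by at least $\omega(t)/20$. Both triples then satisfy the assumptions.

For $t=n^{-1/2}$, the divergence between the data laws is at most $1/(32\sigma^2)$, so \eqref{eq:lecam} gives $\mathcal R(\check S)\ge c\,\omega(n^{-1/2})$. An estimator that ignores the responses has the same law under $f_0$ and $f_1$. For such an estimator we take $t=\delta$, which proves the last claim of (c).

\emph{Step 3: three priors with different indices.}
Fix $h\in\cH(\delta)$ and $h'\in\cH(\eta)$. For a function $\theta$ equal to $0$ or to $h'/4$, define
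\[
\zeta=2\cdot\one\Bigl\{V\le\frac{1+\theta}2\Bigr\}-1,\qquad
\tilde\ell=\frac1{1+\theta\zeta},\qquad
P=\frac{\tilde\ell}{P_0\tilde\ell}\,P_0,\qquad
g=\frac s2,\qquad f=\frac{s(1+h\zeta)}2.
\]
The prior $\Pi_0$ uses $\theta=0$, and $\Pi_1$ uses $\theta=h'/4$. The prior $\Pi_2$ uses $\theta=0$, with the cells replaced by the strips $I_k\times\mathbb R^{p-1}$.

Since $4/5\le\tilde\ell\le4/3$, the density $\ell=\tilde\ell/P_0\tilde\ell$ lies in $[3/5,5/3]$, and $\|\ell-1\|_{P_0}\le\frac54\|\tilde\ell-1\|_{P_0}\le\eta$. Also $|f|\le1$ and $\|f-g\|_P\le\delta$. At each point $\bx$, the means of $\zeta$, $\tilde\ell$ and $\tilde\ell\zeta$ are $\theta(\bx)$, $1$ and $0$.

Inequality~\eqref{eq:cells} holds for strips too, and each strip has $P_0$-mass $1/J$. Hence, under all three priors, $P_0\tilde\ell\to1$, $Pf\to0$ and
\[
4D(f)\to1+P_0(h^2)\in[1,2]
\]
in probability. In particular, the assumptions hold with prior probability tending to one.

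Under $\Pi_0$ and $\Pi_1$, Step~1 shows that $\mu\to\mu_0$ and $\nu\to\nu_0$ in total variation. Since $f$ is bounded, the limit of $N(f)$ can be computed with $\mu_0$ and $\nu_0$. Thus $4N(f)\to\Var_{\mu_0}\{s+sT_0(h\theta)\}$. This limit is $1$ under $\Pi_0$ and at least $1+Q_0(hh')/2$ under $\Pi_1$.

Under $\Pi_2$ the signs depend on $x_i$ only, so they survive the averaging over $X_{\sim i}$: we have $2Tf=s(1+\zeta T_0h)$. By \eqref{eq:cells} for strips, $4N(f)\to1+\|T_0h\|_{\mu_0}^2$.

Therefore, under $\Pi_j$ the index converges in probability to a constant $S_j$, and
\begin{equation}
S_1-S_0\ge\tfrac14Q_0(hh'),\qquad S_2-S_0\ge\tfrac12\|T_0h\|_{\mu_0}^2.
\label{eq:gaps}
\end{equation}

\emph{Step 4: the three priors produce the same data.}
Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. Under each prior, the test sample has density $\E\prod_k\ell(\bx_k)\phi_\sigma(y_k-f(\bx_k))$ with respect to $(P_0\otimes dy)^n$. Replacing $\ell$ by $\tilde\ell$ changes this density in $L^1$ by at most $\E|(P_0\tilde\ell)^n-1|\to0$. When the $x_{k,i}$ lie in distinct sets of the partition, the modified expression factorizes and equals
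\[
\prod_{k=1}^n\frac12\sum_{\pm}\phi_\sigma\Bigl(y_k-\frac{s(x_{k,i})\{1\pm h(\bx_k)\}}2\Bigr).
\]
This is the density of a law $\mathbb P_*$ that depends neither on the prior nor on $J$. The exceptional configurations have $\mathbb P_*$-probability at most $n^2/J$. Hence all three mixtures converge to $\mathbb P_*$ in total variation.

Since the loss is bounded and continuous, $\mathcal R(\check S)\ge\E_*\,d(\check S,S_j)$ for $j=0,1,2$. The triangle inequality gives $\mathcal R(\check S)\ge\frac12d(S_0,S_j)$. Using \eqref{eq:gaps} and taking suprema over $h$ and $h'$, we obtain $\mathcal R(\check S)\ge\max\{\Omega(\delta,\eta)/8,\ \Lambda(\delta)/4\}$. Together with Step~2, this proves (c).
\end{proof}

\paragraph{Relationship with existing methods}
The minimax formulation with a black-box predictor is due to \citet{balakrishnan2023}. \citet{jin2025} obtain in it rates of the form $n^{-1/2}+\delta\eta$ and $n^{-1/2}+\delta\eta+\delta^2$ for linear functionals of regression-type nuisances. Theorem~\ref{thm:rate} shows exactly when each of these classical terms is correct for $S_i^f$. If $Q\ll P$, then rescaling bounded nonnegative functions and using \eqref{eq:opnorm} gives
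\[
\sup_{t>0}\frac{\omega(t)}t=\|w\|_P,\qquad
\sup_{t,u>0}\frac{\Omega(t,u)}{tu}=\|w\|_{P,\infty},\qquad
\sup_{t>0}\frac{\Lambda(t)}{t^2}=\bigl\|\E[w^2\mid X_i]\bigr\|_{\mu,\infty}.
\]

Several ingredients are borrowed. Estimator~\eqref{eq:corrected} is a one-step correction with the weight used for continuous treatments by \citet{kennedy2017}; see \citet{luedtke2023} for one-step estimation of the whole curve. Truncated weights appear in \citet{ionides2008}. The loss of the root-$n$ rate under heavy-tailed weights is known for average treatment effects \citep{khan2010}, where \citet{dorn2025} analyzes clipped doubly robust estimators. Moduli such as $\omega$ govern the estimation of linear functionals \citep{donoho1991,ma2022,mou2023}. Mixtures that perturb the design and the response together are used by \citet{robins2009}. In a different setting, \citet{karakulev2026} compare plug-in and corrected estimators of importance measures defined by conditional expectations, for binary rules and a known input law.

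The term $\Lambda(\delta)$ is specific to the quadratic form of the index. Its lower bound comes from an error that oscillates in $x_i$ alone, which the data cannot distinguish from one that oscillates in all the inputs.

\section{Gaussian Dependency Structures}
\label{sec:gauss}

We now compute the moduli for Gaussian copulas, and then dispense with the working law. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{assumption}[Gaussian copula]
\label{ass:copula}
Each $X_j$ has a continuous distribution function $F_j$. The scores $Z_j=\Phi^{-1}(F_j(X_j))$ form an $\mathcal N(0,\Sigma)$ vector, with $\Sigma$ positive definite.
\end{assumption}

Put $\beta=\Sigma_{\sim i,\sim i}^{-1}\Sigma_{\sim i,i}$, and let $\rho=(\Sigma_{i,\sim i}\beta)^{1/2}\in[0,1)$ be the multiple correlation of $Z_i$ with the other scores. In terms of the scores, $w=\exp\psi_\Sigma$, where
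\begin{equation}
\psi_\Sigma(z)=\frac12\log(1-\rho^2)-\frac{z_i^2}2+\frac{(z_i-\beta^\top z_{\sim i})^2}{2(1-\rho^2)}.
\label{eq:psi}
\end{equation}
The laws $P$ and $Q$ are equivalent, so Theorem~\ref{thm:cons}(c) and Theorem~\ref{thm:rate}(c) both apply.

\subsection{Explicit Rates}

Write $L_t=\log(e/t)$. The symbol $\asymp$ denotes equality up to positive factors that depend only on $\rho$.

\begin{theorem}
\label{thm:gauss}
Under Assumption~\ref{ass:copula} with $\rho>0$, let $\gamma=3-\sqrt{1+8\rho^2}\in(0,2)$.
\begin{enumerate}
\item[(a)] $\kappa_q<\infty$ if and only if $q>4/\gamma$, that is, $\rho^2<(1-1/q)(1-2/q)$.
\item[(b)] For $0<t\le u\le1$,
\[
\omega(t)\asymp
\begin{cases}
t,&\rho<1/2,\\
tL_t^{1/4},&\rho=1/2,\\
t^{2-2\rho}L_t^{-\rho/2},&\rho>1/2,
\end{cases}
\qquad
\Omega(t,u)\asymp
\begin{cases}
t\,u^{1-2\rho}L_u^{-\rho/2},&\rho<1/2,\\
\omega(t),&\rho>1/2.
\end{cases}
\]
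\item[(c)] For $0<t\le1$, $\Lambda(t)\asymp t^{\gamma}L_t^{\gamma/4-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A=Z_i$ and $B=\beta^\top Z_{\sim i}/\rho$. These standard normal variables have correlation $\rho$ under $P$ and are independent under $Q$. By \eqref{eq:psi}, $w$ is the ratio of their two joint densities. Define $R=R_t>1$ by $2\{1-\Phi(R)\}=t^2/4$. Mills' ratio gives
\begin{equation}
e^{-R^2/2}/R\asymp t^2,\qquad R^2\asymp L_t.
\label{eq:mills}
\end{equation}

(a) We have $\E[w^{q'}\mid X_i]=\int w^{q'-1}\phi(B)\,dB$. This Gaussian integral is infinite if $q\rho^2\ge q-1$. Otherwise, completing the square shows that its $1/q'$-th power is a constant multiple of
\[
\exp\Bigl\{\frac{\rho^2A^2}{2(q-1-q\rho^2)}\Bigr\}.
\]
This function is in $L^{\bar q}(\mu)$ exactly when $\bar q\rho^2<q-1-q\rho^2$, that is, $\rho^2<(1-1/q)(1-2/q)$. The right side increases in $q\ge2$ and equals $\rho^2$ at $q=4/\gamma$.

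(b) The variables $G=(A-B)/\sqrt{2(1-\rho)}$ and $G'=(A+B)/\sqrt{2(1+\rho)}$ are independent and standard normal under $P$, and
\[
w=\sqrt{1-\rho^2}\,\exp\{\rho(G^2-G'^2)/2\}.
\]
Let $E_t=\{|G|>R_t\}$, so that $\one_{E_t}\in\cH(t)$. Under $Q$, the variance of $G$ is $1/(1-\rho)$. Therefore
\begin{equation}
Q(E_t)\asymp t^2e^{\rho R^2/2}\asymp t^{2-2\rho}L_t^{-\rho/2},\qquad
\|w\one_{E_t^c}\|_P^2\asymp\int_0^Re^{(\rho-1/2)x^2}dx.
\label{eq:strip}
\end{equation}
The integral has order $1$, $R$ or $t^2e^{\rho R^2}$ according as $\rho<1/2$, $\rho=1/2$ or $\rho>1/2$. The upper bounds on $\omega$ follow from $\omega(t)\le Q(E_t)+t\|w\one_{E_t^c}\|_P$.

For the lower bounds, take $h=t$ if $\rho<1/2$ and $h=\one_{E_t}$ if $\rho>1/2$. If $\rho=1/2$, take $h=c\,t\,w\one_{E_t^c}/\|w\one_{E_t^c}\|_P$. Its supremum is at most $Cc\,te^{R^2/4}R^{-1/2}\le C'c/R$, so $h\in\cH(t)$ for a small constant $c$, and $Qh\asymp tR^{1/2}$.

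For $\rho>1/2$, the claim on $\Omega$ follows from $Q(E_t)\le\Omega(t,u)\le\omega(t)$. For $\rho<1/2$, use $Q(hh')\le t\|wh'\|_P$ and
\[
\|wh'\|_P^2\le P(w^2\one_{E_u})+u^2e^{\rho R_u^2}\le Cu^2e^{\rho R_u^2}.
\]
The choice $h'=\one_{E_u}$, $h=(t/u)h'$ attains the same order.

(c) Let $\Gamma$ be the covariance matrix of $(A,B)$ under $P$. The matrix $\Gamma\,\mathrm{diag}(1,2)$ has trace $3$ and determinant $2(1-\rho^2)$. Its eigenvalues are thus $\lambda=\gamma/2\in(0,1)$ and $3-\lambda$. Simultaneous diagonalization gives linear forms $W=\alpha_1A+\alpha_2B$ and $W'$ such that
\[
(A,B)\,\Gamma^{-1}(A,B)^\top=W^2+W'^2,\qquad A^2+2B^2=\lambda W^2+(3-\lambda)W'^2.
\]
Under $P$, $W$ is standard normal. Minimizing both sides of the second identity subject to $W=1$ gives $\alpha_1^2+\alpha_2^2/2=1/\lambda$. Neither coefficient vanishes, since otherwise $\lambda$ would equal $1$ or $2$.

We split $h\in\cH(t)$ according to whether $|W|\le R$. The two identities give
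\[
w\,\phi(B)=C\exp\bigl[\{(1-\lambda)W^2-(2-\lambda)W'^2\}/2\bigr]\le Ce^{(1-\lambda)W^2/2}.
\]
For fixed $A$, change variables from $B$ to $W$. Uniformly in $A$, we obtain
\[
\E[w^2\one\{|W|\le R\}\mid X_i]=\int_{|W|\le R}w\,\phi(B)\,dB\le Ce^{(1-\lambda)R^2/2}/R.
\]
By the conditional Cauchy--Schwarz inequality and \eqref{eq:mills},
\begin{equation}
\|T(h\one\{|W|\le R\})\|_\mu^2\le Ct^2e^{(1-\lambda)R^2/2}/R\asymp R^{-2}e^{-\lambda R^2/2}.
\label{eq:inside}
\end{equation}

For the remaining part, let $A,B_1,B_2$ be independent standard normal variables and put $W_k=\alpha_1A+\alpha_2B_k$. The variables $W_\pm=(W_1\pm W_2)/2$ are independent, with variances $1/\lambda$ and $\alpha_2^2/2<1/\lambda$. We have
\[
\|T\one\{|W|>R\}\|_\mu^2=\Pr(|W_1|>R,\ |W_2|>R)=\Pr\bigl(\bigl||W_+|-|W_-|\bigr|>R\bigr).
\]
If $\xi_1,\xi_2$ are independent centered normal variables with fixed variances $v_1,v_2>0$, then for $R\ge1$,
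\[
\Pr(|\xi_1|>R+|\xi_2|)=C\int_0^\infty\!\!\int_0^\infty e^{-(R+x+y)^2/(2v_1)-y^2/(2v_2)}\,dx\,dy\asymp R^{-2}e^{-R^2/(2v_1)}.
\]
The upper bound drops the terms that are quadratic in $(x,y)$, and the lower bound restricts to $x,y\le1/R$. Hence
\begin{equation}
\|T\one\{|W|>R\}\|_\mu^2\asymp R^{-2}e^{-\lambda R^2/2}.
\label{eq:outside}
\end{equation}
Since $h\le1$ and $\one\{|W|>R\}\in\cH(t)$, relations \eqref{eq:inside} and \eqref{eq:outside} give $\Lambda(t)\asymp R^{-2}e^{-\lambda R^2/2}$. By \eqref{eq:mills}, this has order $t^{2\lambda}L_t^{\lambda/2-1}$.
\end{proof}

In particular, suppose that the working law has $\rho>1/2$ and that $\eta\ge\delta$. Then $\Omega(\delta,\eta)\asymp\omega(\delta)$, so the uncorrected estimator with $K\ge n$ is already rate optimal.

\subsection{Unknown Correlations and Marginals}

If the copula is known to be Gaussian, the weights can be learned at no cost in the rate. Split the test sample into two halves, the first of size $n_1=\lfloor n/2\rfloor$. From the first half, compute the empirical distribution functions $\hat F_j$ and Kendall's coefficients $\hat k_{jl}$. Following \citet{liu2012}, set $\hat\Sigma_{jl}=\sin(\pi\hat k_{jl}/2)$, with unit diagonal.

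Let $t=n^{-1/2}$, $R=R_t$ and $\hat z_j=\Phi^{-1}(\hat F_j(x_j))$. When $\hat\Sigma$ is positive definite, let $\hat\rho$ be its multiple correlation and define
\begin{equation}
\hat\tau=2e^{\hat\rho R^2/2},\qquad
\hat a(\bx)=\exp\{\psi_{\hat\Sigma}(\hat z)\}\wedge\hat\tau\quad\text{if }\hat F_j(x_j)\in[t,1-t]\text{ for all }j.
\end{equation}
In all other cases put $\hat a(\bx)=0$. Compute $\St(\hat a)$ on the second half.

\begin{theorem}
\label{thm:adapt}
Under Assumptions~\ref{ass:acc} and~\ref{ass:copula}, for $n\ge4$ and $\delta\le1$,
\[
\E\,d\bigl(\St(\hat a),S_i^f\bigr)\le C\{\omega(n^{-1/2})+\Lambda(\delta)\},
\]
where the moduli are those of $P$ and $C$ depends only on $\Sigma$, $v$ and $\sigma$. For $\delta\ge n^{-1/2}$, no estimator has a worst-case risk of smaller order, even if it is given $P$.
\end{theorem}

\begin{proof}
The last statement is Theorem~\ref{thm:rate}(c) with $\eta=0$. For the upper bound we may assume that $n$ is large, since the loss is at most $1$.

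Kendall's coefficient is a bounded $U$-statistic with mean $(2/\pi)\arcsin\Sigma_{jl}$, so $\E\|\hat\Sigma-\Sigma\|^2\le C/n$. The event $\mathcal E=\{\|\hat\Sigma-\Sigma\|\le n^{-1/8}\}$ therefore fails with probability at most $Cn^{-3/4}\le Ct$. On $\mathcal E$, the matrix $\hat\Sigma$ is positive definite and $|\hat\rho-\rho|\le Cn^{-1/8}$, because $\rho$ is the norm of a smooth vector function of $\Sigma$. Hence $\tau_*\le\hat\tau\le4\tau_*$, where $\tau_*=e^{\rho R^2/2}\le Cn$.

Put $a_*=w\wedge\hat\tau$. On $\mathcal E$ we have
\begin{equation}
t^2\tau_*+t\|a_*\|_P+1-Pa_*\le C\omega(t).
\label{eq:oracle}
\end{equation}
If $\rho=0$, this is clear because $a_*=\tau_*=1$. If $\rho>0$, it follows from \eqref{eq:strip} and Theorem~\ref{thm:gauss}(b), since $a_*=w$ outside $E_t$ and $a_*\le4\tau_*$ on $E_t$.

We claim that
\begin{equation}
\E\bigl[\one_{\mathcal E}\,P|\hat a-a_*|\bigr]\le Ct.
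\label{eq:l1}
\end{equation}
Fix a point $\bx$ with finite scores $z$. Write $u_j=F_j(x_j)$, $\bar u_j=u_j\wedge(1-u_j)$ and $\hat u_j=\hat F_j(x_j)$. On $\mathcal E$ there are three cases.

First, suppose that some $\hat u_j\notin[t,1-t]$. Then $|\hat a-a_*|\le w$, so the integral in \eqref{eq:l1} is bounded by one under $Q$. For an independent draw $X'$ from $Q$, the variable $n_1\hat F_j(X_j')$ is uniform on $\{0,\dots,n_1\}$. This case contributes at most $Ct$.

Second, suppose that all $\hat u_j\in[t,1-t]$ but $|\hat u_j-u_j|>n^{-1/8}\bar u_j$ for some $j$. Then $|\hat u_j-u_j|\ge n^{-1/8}\max(\bar u_j,t/2)$. By Bernstein's inequality, this has probability at most $2p\exp(-cn^{1/4})$, uniformly in $\bx$. Since $|\hat a-a_*|\le Cn$, this case also contributes at most $Ct$.

In the remaining case, $\bar u_j\ge t/2$ for all $j$, so $|z|^2\le C\log n$. The bound $\phi(\Phi^{-1}(u))\ge c\{u\wedge(1-u)\}$ and the mean value theorem give $|\hat z_j-z_j|\le C|\hat u_j-u_j|/\bar u_j\le Cn^{-1/8}$. The function $\psi_\Sigma$ is a quadratic polynomial whose coefficients are smooth in $\Sigma$. Thus
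\[
|\psi_{\hat\Sigma}(\hat z)-\psi_\Sigma(z)|\le\xi(\bx):=C(1+|z|^2)\Bigl\{\|\hat\Sigma-\Sigma\|+\sum_j\frac{|\hat u_j-u_j|}{\bar u_j}\Bigr\}.
\]
In this case $\xi\le1$ for large $n$, and so $|\hat a-a_*|\le2w\xi$. Moreover, $\E\,\xi(\bx)\le Ct(1+|z|^2)\sum_j\bar u_j^{-1/2}$. Under $Q$, each $z_j$ is standard normal and each $u_j$ is uniform. H\"older's inequality with exponents $3$ and $3/2$ bounds the $Q$-integral of $\E\,\xi$ by $Ct$. This proves \eqref{eq:l1}.

On $\mathcal E$ we have $\|\hat a-a_*\|_P^2\le4\tau_*P|\hat a-a_*|$. By \eqref{eq:oracle} and \eqref{eq:l1},
\[
t\,\E\bigl[\one_{\mathcal E}\|\hat a-a_*\|_P\bigr]\le C(t\cdot t^2\tau_*)^{1/2}\le C\omega(t).
\]
Finally, $\int|r|\,d|Q-\hat aP|\le2(1-Pa_*)+2P|\hat a-a_*|$ and $\|Tr\|_\mu^2+\delta^2\le5\Lambda(\delta)$. Applying Lemma~\ref{lem:weights} conditionally on the first half of the sample completes the proof.
\end{proof}

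\section{Illustrative Example}
\label{sec:example}

We evaluate the formulas on the Gaussian input laws of Scenarios~1 and~2 of \citet{vannucci2026}. In the first, $X_3=0.7X_1+\epsilon_3$ and $X_4=0.7X_2+\epsilon_4$. In the second, $X_7=0.7(X_1+\dots+X_6)+\epsilon_7$. In each scenario, the variables on the right-hand sides are independent and standard normal. We find $\rho^2=2.94/3.94$ for $X_7$ and $\rho^2=0.49/1.49$ for every other input.

\begin{table}[htbp]
\centering
\caption{Condition on $q$ in Theorem~\ref{thm:cons}(a), and worst-case errors under Assumption~\ref{ass:acc}. Exponents are rounded and logarithmic factors are omitted.}
\label{tab:rates}
\begin{tabular}{lcccc}
\toprule
Input & $\rho$ & $L^q$ accuracy needed & Plug-in error & Optimal error\\
\midrule
Independent inputs & $0$ & $q\ge2$ & $\delta$ & $n^{-1/2}+\delta^2$\\
Scenario 1, any input & $0.57$ & $q>3.65$ & $\delta^{0.85}$ & $n^{-0.43}+\delta^{1.09}$\\
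Scenario 2, $X_7$ & $0.86$ & $q>11.11$ & $\delta^{0.27}$ & $n^{-0.14}+\delta^{0.36}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} shows that both input laws lie beyond the root-$n$ threshold $\rho=1/2$. The entries describe what can be guaranteed from prediction accuracy alone. They do not describe the particular linear responses simulated in that paper, for which a learner may extrapolate much better.

\section{Conclusion}
\label{sec:conclusion}

The first-order index of MM--GSA can be estimated consistently without independent inputs and without bounded functions. The exact requirement is $\kappa_q<\infty$ for metamodels that converge in $L^q$, and $Q\ll P$ for bounded ones. In the bounded case, three moduli of the input law determine the optimal error. For a Gaussian copula with $\rho>0$ and $\delta\ge n^{-1/2}$, root-$n$ estimation is possible exactly when $\rho<1/2$ and $\delta^\gamma L_\delta^{\gamma/4-1}=O(n^{-1/2})$.

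Our lower bounds take the worst case over responses and metamodels, and they use rapidly oscillating functions. Known smoothness or additivity may therefore allow faster rates. Optimal rates for unbounded responses, and confidence intervals when $\rho\ge1/2$, are not addressed here.

\end{document}
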